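# Comment on Riemann Sums as Additive Noise and the Marcinkiewicz–Salem Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riemann sum averages a periodic function over equally spaced additive noise. These sums converge in the mean, but they can diverge almost everywhere even for a bounded function. In 1940, Marcinkiewicz and Salem conjectured that their arithmetic means converge almost everywhere for every function in $L^2$. We prove this conjecture and determine the critical exponent: convergence holds throughout $L^p$ for $p>p_0=1.4214\ldots$ and fails for $p<p_0$.

---

Given a function $f$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ and an input $x$, the Riemann sum of order $m$ averages $f$ over $m$ equally spaced noises:

$$R_mf(x):=\frac1m\sum_{j=0}^{m-1}f\Big(x+\frac jm\Big).\tag{1}$$

One would like $R_mf(x)$ to approach $\int f$ for almost every $x$. This holds along increasing sequences in which each order divides the next [1]. Along the full sequence, however, it fails even for bounded $f$ [2]. Marcinkiewicz and Salem [3] considered the means

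$$A_Nf:=\frac1N\sum_{m=1}^NR_mf,\qquad A^*f:=\sup_N|A_Nf|.\tag{2}$$

They proved almost everywhere convergence under a weak smoothness condition and conjectured that $f\in L^2$ is enough. The closest earlier result is due to Bourgain [4], who proved the corresponding statement for the logarithmic means $(\log N)^{-1}\sum_{m\le N}R_mf/m$. The survey [5] records the conjecture as open, and we know of no later solution.

One step of our proof resembles an argument of Kim, Park and Lee [6] on adversarial transferability. They consider a convex combination of noised copies of a loss, as in (2). By shift invariance, all copies have the same mean squared error, so the error of the combination is determined by their correlations, which are at most $1$. We bound similar correlations for one prime factor of $m$ at a time, shifting $\log m$ together with $x$. For functions that are sparse in the second variable, the bound $1$ improves to essentially

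$$\rho:=\theta^{2\theta}(1-\theta)^{2(1-\theta)},\qquad\text{where }\theta:=1-\frac1p,\quad 1<p\le2.\tag{3}$$

As $\theta$ increases from $0$ to $1/2$, $\rho$ decreases from $1$ to $1/4$. Hence $\rho=\theta$ for exactly one exponent, $p_0=1.4214\ldots$, and $\rho<\theta$ precisely when $p>p_0$.

Now, we prove the following two statements.

> **(i)** If $p>p_0$, then $\|A^*f\|_p\le C_p\|f\|_p$, and $A_Nf\to\int f$ almost everywhere for every $f\in L^p(\mathbb T)$.
>
> **(ii)** If $1\le p<p_0$, then some $f\in L^p(\mathbb T)$ has $A^*f=\infty$ almost everywhere.

The conjecture is the case $p=2$. We do not decide the endpoint $p=p_0$. For (i), we first bound the correlation and deduce an estimate at a single scale. We then combine the scales with a small loss and remove that loss in $L^2$. For (ii), we construct functions that attain the correlation $\rho$.

Throughout, $q$ and $r$ denote primes, and the positive constants $C,c$ may depend on $p$ and on a parameter $\epsilon$. We use two classical estimates [7]. The prime number theorem gives

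$$\sum_{\log q\le t}\frac1q=\log t+c_0+O(t^{-2})\quad(t\ge\tfrac12),\qquad\text{and so}\qquad\sup_t\sum_{t<\log q\le t+1}\frac{\log q}q\le C.\tag{4}$$

Also, for $X\ge Y\ge2$, at most $CX\exp(-\log X/(2\log Y))$ integers up to $X$ have no prime factor above $Y$ [7, Chapter III.5].

The operator $R_m$ is the conditional expectation onto the $1/m$-periodic functions. It keeps the frequencies divisible by $m$, so $R_{mn}=R_mR_n$ for coprime $m,n$. We work with functions of $(x,u)\in\mathbb T\times\mathbb R$, and write $\tau_tG(x,u)=G(x,u-t)$ and $(g\otimes v)(x,u)=g(x)v(u)$. With $\phi(u)=e^{-u^2}$ and $\frac12\le s\le t$, define

$$Z_{s,t}:=\prod_{s<\log q\le t}\Big(I+\frac{R_q\tau_{\log q}}q\Big),\qquad P_t:=\prod_{\log q\le t}\frac{qI+R_q}{q+1},\qquad\phi_t:=\prod_{\log q\le t}\Big(I+\frac{\tau_{\log q}}q\Big)\phi .$$

Let $w_t(u)=e^{-|u|/(2t)}$, and let $S_t$ be convolution in $u$ with the probability density $w_t/(4t)$. All these operators are positive and commute. The two classical estimates give

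$$\|Z_{s,t}\|_{p\to p}\le Ct/s,\qquad\phi_t\le Cw_t.\tag{5}$$

For the second bound, note that the sum of $1/m$ over the integers with $n-1<\log m\le n$ and no prime factor above $e^t$ is at most $Ce^{-n/(2t)}$. We also use that $\tau_sw_t\le2w_t$ for $0\le s\le t$.

**First, we bound the correlation.** Let $G\ge0$ be in $L^p(\mathbb T\times\mathbb R)$, and suppose that $G\cdot\tau_{kt}G=0$ for $k=1,\dots,J$. We claim that

$$\langle G^{p-1},R_q\tau_tG\rangle\le\rho\Big(1+\frac1J\Big)\|G\|_p^p.\tag{6}$$

Fix $u$. The copies $G_k=G(\cdot,u+kt)$, $0\le k\le J$, have disjoint supports. Put $V=\sum_kR_q(G_k^p)$. Where $V>0$, put

$$\pi_k=R_q\mathbf 1_{\{G_k>0\}},\qquad\nu_k=R_q(G_k^p)/V,\qquad\sigma_k=\pi_k+\nu_k,$$

so that $\sum_k\sigma_k\le2$. Hölder's inequality and the weighted arithmetic–geometric mean inequality $a^\theta b^{1-\theta}\le\sqrt\rho\,(a+b)$ give

$$R_qG_k\le\pi_k^\theta(V\nu_k)^{1-\theta}\le\sqrt\rho\,V^{1-\theta}\sigma_k,\qquad R_q(G_k^{p-1})\le\pi_k^{1-\theta}(V\nu_k)^{\theta}\le\sqrt\rho\,V^{\theta}\sigma_k.$$

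Therefore,

$$\sum_{k=1}^JR_q(G_k^{p-1})\,R_qG_{k-1}\le\rho V\Big(\sum_{k\text{ even}}\sigma_k\Big)\Big(\sum_{k\text{ odd}}\sigma_k\Big)\le\rho V.$$

The left side vanishes where $V=0$. Now integrate in $x$ and $u$. By shift invariance, each of the $J$ terms on the left gives the left side of (6), and each of the $J+1$ terms of $V$ gives $\|G\|_p^p$. This proves (6).

**Next, we apply (6) to a short block of primes.** Until (i) is proved, assume $p_0<p\le2$. Fix $J$ such that $\rho':=\rho(1+1/J)<\theta$. We claim that there are $\kappa\in(0,\frac12)$ and $s_*\ge1$ with the following property. For every $s\ge s_*$ and every $G\ge0$ in $L^p$, there is $G'$ with $0\le G'\le G$ and

$$\|Z_{s,e^\kappa s}G'\|_p\le e^{\theta\kappa}\|G\|_p,\qquad S_\eta(G-G')\le CS_sG\quad(\tfrac12\le\eta\le s).\tag{7}$$

Here, sums over $q$ run over $s<\log q\le e^\kappa s$. For a large constant $\Gamma$, set

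$$\sigma=\sum_q\frac1q,\qquad U=\sum_{1\le|k|\le J}\sum_q\frac{\tau_{k\log q}}q,\qquad G'=G\,\mathbf 1_{\{G>\Gamma UG\}}.$$

By (4), $\sigma\to\kappa$ as $s\to\infty$, so we may assume $\sigma\le1$. The operator $U$ is convolution with a measure on $[-2Js,2Js]$ that gives mass at most $C/s$ to each unit interval. Hence the kernel of $S_\eta U$ is at most

$$\frac Cs\exp\Big(-\frac{(|u|-2Js)_+}{2\eta}\Big)\le\frac Csw_s(u).$$

Since $G-G'\le\Gamma UG$, the second part of (7) follows.

For the first part, we may normalize $\|G'\|_p=1$. Let $G^q$ be the restriction of $G'$ to the points where $G'>\tau_{k\log q}G'$ for all $1\le|k|\le J$, and let $E_q=G'-G^q$. Two values cannot each exceed the other, so $G^q$ satisfies the hypothesis of (6) with $t=\log q$. Moreover, $E_q^p\le(G')^{p-1}\sum_{1\le|k|\le J}\tau_{k\log q}G'$. Thus,

$$\sum_q\frac{\|E_q\|_p^p}q\le\langle(G')^{p-1},UG\rangle\le\frac1\Gamma.$$

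The functions $G^q$ and $E_q$ have disjoint supports. By (6) and Hölder's inequality,

$$\sum_q\frac1q\big\langle(G')^{p-1},R_q\tau_{\log q}G'\big\rangle\le\sum_q\frac{\rho'+2\|E_q\|_p^{p-1}}q\le\rho'\sigma+2\Gamma^{-\theta}.$$

Expand $Z_{s,e^\kappa s}G'=G'+H$. Then $\|H\|_p\le e^\sigma-1\le2\sigma$, and the terms with two or more primes have total norm at most $\sigma^2$. Since $(a+b)^p\le a^p+pa^{p-1}b+b^p$ for $a,b\ge0$, we obtain

$$\|Z_{s,e^\kappa s}G'\|_p^p\le1+p\big(\rho'\sigma+2\Gamma^{-\theta}+\sigma^2\big)+(2\sigma)^p.$$

Choose $\kappa$ so small that $p(\rho'\kappa+\kappa^2)+(2\kappa)^p<p\theta\kappa$, and then choose $\Gamma$ and $s_*$ large. The right side is at most $1+p\theta\kappa\le e^{p\theta\kappa}$, which proves (7).

**Now, we iterate (7) to estimate a single scale.** We claim that, for every $\epsilon>0$, $\frac12\le\delta\le L$ and $g\ge0$,

$$\Big\|\sup_{u\ge L/2}Z_{\delta,L}(g\otimes w_\delta)\Big\|_p\le C(L/\delta)^\epsilon\|g\|_p.\tag{8}$$

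Fix $L$. For $\frac12\le\eta\le L$, let $b(\eta)$ be the least constant such that

$$\Big\|\sup_uS_\eta Z_{\eta,L}G\Big\|_{L^p(\mathbb T)}\le b(\eta)\frac{L^\theta}\eta\|G\|_{L^p(\mathbb T\times\mathbb R)}\qquad\text{for all }G\ge0.$$

Hölder's inequality gives

$$\sup_uS_\eta H(x,u)\le C\eta^{-1/p}\|H(x,\cdot)\|_p.\tag{9}$$

Let $\Lambda\ge2s_*$. If $\Lambda\eta>L$, then (5) and (9) give $b(\eta)\le C\Lambda$. Otherwise, put $s_k=e^{k\kappa}\Lambda\eta$, and let $n$ be the last index with $s_n\le L$. Define

$$G_0=Z_{\eta,s_0}G,\qquad G_{k+1}=Z_{s_k,s_{k+1}}G_k',$$

where $G_k'$ is given by (7) at scale $s_k$. Then $\|G_k\|_p\le C\Lambda e^{k\theta\kappa}\|G\|_p$, and repeated use of the second part of (7) yields

$$S_\eta Z_{\eta,L}G\le S_\eta Z_{s_n,L}G_n+C\sum_{k<n}S_{s_k}Z_{s_k,L}G_k.$$

Bound the first term by (5) and (9), using $e^{n\kappa}\le L/\eta$. Bound the others by the definition of $b(s_k)$. We obtain

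$$b(\eta)\le C\Lambda+C\sum_{k<n}e^{-k(1-\theta)\kappa}b(s_k)\le C\Lambda+C_1\sup_{\Lambda\eta\le s\le L}b(s),$$

where $C$ and $C_1$ do not depend on $\Lambda$. By induction, $b(\eta)\le C\Lambda(1+C_1)^{\log(L/\eta)/\log\Lambda}$. Taking $\Lambda$ large gives $b(\eta)\le C(L/\eta)^\epsilon$.

To deduce (8), expand $Z_{\delta,L}$ as a sum over squarefree $m$, and use $u\le|u-\log m|+\sum_{q\mid m}\log q$. This gives

$$u\,Z_{\delta,L}(g\otimes w_\delta)\le Z_{\delta,L}G,\qquad G:=g\otimes|u|w_\delta+\sum_{\log q\le L}\frac{\log q}q\,R_qg\otimes\tau_{\log q}w_\delta.$$

Both $v=w_\delta$ and $v=|u|w_\delta$ satisfy $v\le CS_\delta v$, so $G\le CS_\delta G$. By Minkowski's inequality and (4), the function $u\mapsto\|G(\cdot,u)\|_p$ is at most $C\delta\|g\|_p$ and has integral at most $C\delta L\|g\|_p$. Hence $\|G\|_p\le C\delta L^{1/p}\|g\|_p$. The left side of (8) is therefore at most $Cb(\delta)\|g\|_p$, as required.

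**We now combine the scales.** Let $L$ range over $1,2,4,\dots$. For $i\ge0$, define

$$F_{L,i}:=Z_{\delta,L}(P_\delta f\otimes\phi_\delta),\qquad\delta=\max(2^{-i}L,\tfrac12),$$

$$M_if:=\sup_L\sup_{u\ge L/2}|F_{L,i}|,\qquad\widetilde M_if:=\sup_L\sup_{u\ge L/2}|F_{L,i+1}-F_{L,i}|.$$

We claim that, for every $\epsilon\in(0,1)$,

$$\|M_if\|_p\le C2^{4\epsilon i}\|f\|_p.\tag{10}$$

We may assume $f\ge0$. Select each prime $q$ independently with probability $1/(q+1)$, and let $m_t$ be the product of the selected primes with $\log q\le t$. Then $P_tf=\mathbb E\,R_{m_t}f$. For each selection, $R_{m_t}f$ is a reverse martingale, as in Jessen's theorem. Doob's inequality therefore gives

$$\Big\|\sup_tP_tf\Big\|_p\le C\|f\|_p.\tag{11}$$

This is essentially the logarithmic result of [4].

Fix $L$, and put $g=P_\delta f$ and $h_q=(R_qg-(1+\epsilon)g)_+$. For any $\psi\ge0$, with $\tau=\tau_{\log q}$,

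$$\Big(I+\frac{R_q\tau}q\Big)(g\otimes\psi)\le g\otimes\Big(I+\frac{1+\epsilon}q\tau\Big)\psi+\frac1qh_q\otimes\tau\psi.$$

Apply this to the primes with $\delta<\log q\le L$ in increasing order, starting from $\psi=\phi_\delta$. After the primes up to $e^t$, (4) and (5) show that

$$\psi\le\prod_{\delta<\log q\le t}\Big(I+\frac\epsilon q\tau_{\log q}\Big)\phi_t\le C2^{2\epsilon i}w_t.$$

Consequently,

$$\sup_{u\ge L/2}F_{L,i}\le C2^{2\epsilon i}(g+H_L),\qquad H_L:=\sum_{\delta<\log q\le L}\frac1q\sup_{u\ge L/2}Z_{\log q,L}(h_q\otimes w_{\log q}).\tag{12}$$

To bound $h_q$, write

$$\Delta_q:=\|g\|_p^p-\|R_qg\|_p^p=\int\Big[g^p-(R_qg)^p-p(R_qg)^{p-1}(g-R_qg)\Big].$$

The integrand is nonnegative, and it is at least $c(R_qg)^p$ where $h_q>0$. Thus $\|h_q\|_p^p\le C\Delta_q$.

Split $(\delta,L]$ into at most $i$ intervals $(y,2y]$. A given prime $q$ with $\log q\in(y,2y]$ is the only selected prime in that range with probability at least $c/q$. On this event, $\|R_{m_L/m_\delta}g\|_p\le\|R_qg\|_p$. Since $P_Lf=\mathbb E\,R_{m_L/m_\delta}g$, Jensen's inequality gives

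$$\sum_{y<\log q\le2y}\frac{\Delta_q}q\le C\big(\|P_\delta f\|_p^p-\|P_Lf\|_p^p\big).$$

By (8) and Hölder's inequality on each interval,

$$\|H_L\|_p^p\le C(i2^{\epsilon i})^p\big(\|P_\delta f\|_p^p-\|P_Lf\|_p^p\big).$$

The differences on the right sum over $L$ to at most $i\|f\|_p^p$. Together with (11) and (12), this proves (10).

**To remove the loss in (10), we prove that**

$$\|\widetilde M_if\|_2\le C2^{-i/8}\|f\|_2.\tag{13}$$

This step follows Halász's method for mean values of multiplicative functions, as used by Granville and Soundararajan [8] to show that such mean values vary slowly.

Let $P_{<q}$ and $\phi_{<q}$ denote the products over primes strictly below $q$, and put $d_q=(I-R_q)P_{<q}f$. Direct expansion shows that

$$\Big(I+\frac{R_q\tau}q\Big)-\Big(I+\frac\tau q\Big)\frac{qI+R_q}{q+1}=\frac{(I-R_q)(I-\tau)}{q+1}.$$

Telescoping this identity gives

$$F_{L,i+1}-F_{L,i}=\sum_{2^{-i-1}L<\log q\le2^{-i}L}\frac1{q+1}(I-\tau_{\log q})Z_{\log q,L}(d_q\otimes\phi_{<q}).\tag{14}$$

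Fix one term, and write $t=\log q$, $K=L/t\ge2^i$ and $F=Z_{t,L}(d_q\otimes\phi_{<q})$. We show that

$$\Big\|\sup_{u\ge L/2}|(I-\tau_t)F|\Big\|_2\le CK^{-1/8}\|d_q\|_2.\tag{15}$$

We have $u(I-\tau_t)F=W-t\tau_tF$, where $W=(I-\tau_t)(uF)$. Since $|\tau_tF|\le CZ_{t,L}(|d_q|\otimes w_t)$, we can apply (8) with $p=2$ and $\epsilon=\frac12$. It shows that the term $t\tau_tF$ contributes at most $CK^{-1/2}\|d_q\|_2$ to (15).

For $W$, take Fourier transforms in both variables. At $(k,\xi)\in\mathbb Z\times\mathbb R$, the transform of $F$ is

$$\widehat{d_q}(k)\,z(\xi)\sqrt\pi e^{-\xi^2/4},\qquad z(\xi)=\prod_{r\in\mathcal P}\Big(1+\frac{e^{-\mathrm i\xi\log r}}r\Big).$$

Here $\mathcal P$ consists of all primes below $q$ and the primes $r\mid k$ with $t<\log r\le L$. Put $\ell(s)=s/(1+s|\xi|)$. For $\frac12\le s\le s'$, partial summation in (4) gives

$$\sum_{s<\log r\le s'}\frac{\cos(\xi\log r)}r=\int_s^{s'}\frac{\cos\xi y}y\,dy+O(1+|\xi|)=\log\frac{\ell(s')}{\ell(s)}+O(1+|\xi|).$$

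The same estimate holds with $2\xi$ in the cosine. For the primes above $q$, we use

$$\max(\cos y,0)\le\tfrac14(1+\cos y)^2=\tfrac38+\tfrac12\cos y+\tfrac18\cos2y.$$

It follows that $|z(\xi)|\le Ce^{C|\xi|}\ell(t)K^{3/8}(\ell(L)/\ell(t))^{5/8}$. Since $1\le\ell(L)/\ell(t)\le1+1/(t|\xi|)$, we get, uniformly in $k$,

$$(1+t|\xi|)\,|1-e^{-\mathrm it\xi}|\,|z(\xi)|\le Ce^{C|\xi|}\,tK^{3/8}.\tag{16}$$

Furthermore,

$$\frac{z'(\xi)}{z(\xi)}=-\mathrm i\sum_{r\in\mathcal P}\frac{\log r}re^{-\mathrm i\xi\log r}+O(1).$$

By (4), the function $\sum_{r\in\mathcal P}\frac{\log r}re^{-2(u-\log r)^2}$ is at most $C$ and has integral at most $CL$. Plancherel's theorem therefore gives

$$\int\Big|\frac{z'(\xi)}{z(\xi)}-\frac\xi2\Big|^2e^{-\xi^2/4}\,d\xi\le CL.\tag{17}$$

Now use Fourier inversion in $u$, the Cauchy–Schwarz inequality with $\int(1+t|\xi|)^{-2}d\xi=2/t$, and Parseval's identity in $x$. With (16) and (17), they yield

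$$\Big\|\sup_u|W|\Big\|_2^2\le\frac Ct\sum_k\int(1+t|\xi|)^2|\widehat W(k,\xi)|^2d\xi\le CtLK^{3/4}\|d_q\|_2^2=CL^2K^{-1/4}\|d_q\|_2^2.$$

This proves (15).

For fixed $i$, the ranges of $q$ in (14) are disjoint, and each has $\sum1/q\le C$. Hence

$$\|\widetilde M_if\|_2^2\le C2^{-i/4}\sum_q\frac{\|d_q\|_2^2}{q+1}.$$

By orthogonality,

$$\|P_{<q}f\|_2^2-\|P_{\log q}f\|_2^2=\frac{2q+1}{(q+1)^2}\|d_q\|_2^2\ge\frac{\|d_q\|_2^2}{q+1}.$$

The last sum is thus at most $\|f\|_2^2$, and (13) follows.

**We can now prove (i).** For $p_0<p<2$, choose $p_1\in(p_0,p)$. Since $\widetilde M_i\le M_i+M_{i+1}$, the bound (10) applies to $\widetilde M_i$ on $L^{p_1}$ for every $\epsilon$. Marcinkiewicz interpolation with (13), for small enough $\epsilon$, gives $\|\widetilde M_if\|_p\le C2^{-ci}\|f\|_p$. Therefore,

$$Mf:=|f|+M_0f+\sum_{i\ge0}\widetilde M_if$$

is bounded on $L^p$ for $p_0<p\le2$.

Let $f\ge0$. For large $i$, we have $F_{L,i}=Z_{1/2,L}(f\otimes\phi)$. Choosing $L$ with $L/2\le u\le L$, we find

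$$\sum_{\substack{u-1<\log a\le u\\a\text{ squarefree}}}\frac{R_af}a\le eMf.$$

This also holds for $u<\frac12$, where only $a=1$ can occur. Summing a geometric series, we get

$$\frac1y\sum_{\substack{a\le y\\a\text{ squarefree}}}R_af\le CMf\qquad\text{for all }y>0.$$

Every integer is uniquely a product $ab$ of coprime factors with $a$ squarefree and $b$ squarefull. Hence

$$A^*f\le C\sum_{b\text{ squarefull}}\frac{M(R_bf)}b.$$

The reciprocals of the squarefull integers have a finite sum. This proves the maximal inequality for $p_0<p\le2$, and interpolation with $L^\infty$ gives it for $p>2$. For a trigonometric polynomial, $R_mf=\int f$ for all large $m$. Density and the maximal inequality complete the proof of (i).

**Finally, we prove (ii).** Let $1<p<p_0$, so that $\rho>\theta$. We use the independence of different primes, which also underlies the counterexamples in [2, 9].

Fix an integer $K\ge3$, and let $\delta\to\infty$. Put $\lambda_0=0$ and $\lambda_k=1+\frac12+\dots+\frac1k$. For $1\le k\le2K$, give the prime $q$ the label $k(q)=k$ if

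$$\delta e^{\lambda_{k-1}}<\log q\le\delta e^{\lambda_k}.$$

With $\gamma$ denoting Euler's constant,

$$\sum_{k(q)=k}\frac1q\to\frac1k,\qquad\log q=e^\gamma\delta\,k(q)+O(\delta),\tag{18}$$

where the implied constant is absolute.

Let $Q$ be the product of all primes with $\log q\le\delta e^{\lambda_{2K}}$. The residues of $\lfloor Qx\rfloor$ modulo these primes are independent and uniform, and $R_q$ averages out the residue modulo $q$. For labeled $q$, put $\omega_q(x)=0$ if this residue lies in $[0,\theta q)$, and $\omega_q(x)=1$ otherwise. Let $\pi_q$ be the law of $\omega_q$, and define

$$D_q(0)=\frac{1-\theta}{\pi_q(0)},\qquad D_q(1)=\frac\theta{\pi_q(1)},\qquad D=\prod_qD_q(\omega_q),\qquad Y=\sum_qk(q)\omega_q.$$

Under the probability measure $d\nu=D\,dx$, the $\omega_q$ are independent with mean $\theta$. Choose a residue $y$ with $\nu(Y\equiv y\bmod K)\le1/K$, and set

$$f=D^{1/p}\,\mathbf 1_{\{Y\equiv y\bmod K\}},\qquad\text{so that}\quad\|f\|_p\le K^{-1/p}.\tag{19}$$

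Given $x$, choose $n\in(K,2K]$ with $n\equiv Y(x)-y\bmod K$. Call $m$ admissible if it is a product of at most $4+2\log(2K)$ distinct labeled primes, all with $\omega_q(x)=1$, whose labels sum to $n$. In the average $R_mf(x)$, keep only the outcomes in which all these $\omega_q$ become $0$. This gives

$$R_mf(x)\ge D(x)^{1/p}\prod_{q\mid m}c_q,\qquad c_q:=\pi_q(0)\Big(\frac{D_q(0)}{D_q(1)}\Big)^{1/p}\to\theta\Big(\frac{1-\theta}\theta\Big)^{2(1-\theta)}=\frac\rho\theta.\tag{20}$$

By (18) and Chebyshev's inequality, $\sum_{k(q)=k}c_q\omega_q/q\to\rho/k$ in $\nu$-probability. The individual terms tend to zero uniformly. Hence, coefficient by coefficient and in $\nu$-probability,

$$\prod_q\Big(1+\frac{c_q\omega_q}q\,v\,\zeta^{k(q)}\Big)\to\exp\Big(\rho v\sum_{k\le2K}\frac{\zeta^k}k\Big).$$

For $n\le2K$, the coefficient of $\zeta^n$ on the right is that of $(1-\zeta)^{-\rho v}$, namely

$$\frac1{n!}\prod_{j=0}^{n-1}(\rho v+j),$$

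the polynomial familiar from the Ewens sampling formula. At $v=1$, it is at least $cn^{\rho-1}$. Its logarithmic derivative there is $\sum_{j<n}\rho/(\rho+j)\le2+\log n$. By Markov's inequality, the terms of degree at most $4+2\log(2K)$ in $v$ carry at least half of its value.

There are only $K$ possible values of $n$. Thus, for large $\delta$, there is a set of $\nu$-measure at least $\frac12$ on which

$$\sum_{m\text{ admissible}}\frac1m\prod_{q\mid m}c_q\ge cK^{\rho-1}.$$

If $l\le e^\delta$ is squarefree, then $l$ divides $Q$ and has no labeled prime factor, so $R_{lm}f=R_mf$. The reciprocals of these $l$ sum to at least $c\delta$. On the same set, (20) therefore gives

$$\sum_{l,m}\frac{R_{lm}f(x)}{lm}\ge c\,\delta K^{\rho-1}D(x)^{1/p}.$$

The integers $lm$ are distinct, and by (18) their logarithms lie in an interval of length $C\delta\log K$. Each unit interval contributes at most $eA^*f(x)$ to the sum. Consequently, $A^*f\ge cD^{1/p}K^{\rho-1}/\log K$ on this set. With (19), we conclude that

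$$\frac{\|A^*f\|_p}{\|f\|_p}\ge\frac{cK^{\rho-\theta}}{\log K},\tag{21}$$

where $c$ does not depend on $K$. Letting $K\to\infty$ shows that $A^*$ is unbounded on $L^p$ for every $1<p<p_0$.

Stein's maximal principle [10] concerns a sequence of bounded translation-invariant operators on $L^p(\mathbb T)$, with $1\le p\le2$. It states that, if the maximal function of every $f\in L^p$ is finite on a set of positive measure, then the maximal operator is of weak type $(p,p)$. If (ii) failed for some $p<p_0$, this principle and interpolation with $L^\infty$ would make $A^*$ bounded at every exponent between $p$ and $p_0$. That contradicts (21), and so (ii) holds.

The Marcinkiewicz–Salem conjecture is therefore true, and the critical exponent for the means of Riemann sums is the value $p_0$ at which the correlation bound $\rho$ equals $1-1/p$.
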